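# The size of a safely screened problem for an arbitrary atomic set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gap-based safe screening shrinks problems with polyhedral regularizers, but Fan, Fang, and Friedlander showed that for the nuclear norm it removes no singular direction. This paper determines what a safe region is worth for an arbitrary compact atomic set and a smooth convex loss. The answer is one integer $d$, the Hausdorff dimension of the union of the faces that the (open) region exposes. A duality gap $\Delta$ confines all solutions to within $O(\Delta)$ of a $d$-dimensional affine subspace. Once the gap is small enough, $O(\log\log(1/\delta))$ reduced problems in $d$ variables give accuracy $\delta$. If the region is bounded, $d\ge1$, and operations with the regularizer are not counted, then deterministic methods need $\Theta(d\log(1/\delta))$ gradient evaluations as $\delta\to0$. The worst case is taken over all smooth convex losses whose doubled safe ball lies in the region, and the constants are absolute. No uniqueness, strict complementarity, growth condition, or regularity of the atoms is assumed.

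**Keywords** convex analysis, atomic norms, safe screening, oracle complexity.

## 1 Introduction

Many estimation problems seek a vector that is a nonnegative combination of a few elements of an atomic set $\mathcal A\subseteq\mathbb R^n$. The atoms that appear in a solution lie in the face of $\mathcal A$ exposed by the optimal dual vector. Safe screening [5, 15] uses the duality gap to enclose that vector in a ball, and deletes the atoms that no point of the ball exposes. For the one-norm, this eventually leaves a small problem.

Fan, Fang, and Friedlander [6] asked whether screening gives any computational advantage when there are infinitely many atoms. Their findings for the nuclear norm were negative. The surviving atoms involve every singular vector, however small the gap, and a truncated SVD covers them only up to an error of square-root order.

We answer their question for every compact atomic set. The size of the screened problem turns out to be the dimension $d$ of the *set* of remaining candidate solutions, even when that set spans $\mathbb R^n$. For constrained and penalized problems with a smooth convex loss, we prove three results.

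- **A sharp threshold (Theorem 4).** The approximate face left by a gap $\Delta$ lies within $O(\Delta)$ of an affine subspace of dimension $d$. With fewer dimensions, the error is at least of order $\sqrt\Delta$ somewhere in the region.
- **A reduction (Theorem 5).** Projecting the atoms onto this subspace gives a problem in $d$ variables. Once the gap is small enough, solving that problem reduces the gap from $\Delta$ to $O(\Delta^{3/2})$.
- **The exact complexity (Theorem 6).** When $d$ is measured on the doubled safe ball, $O((d+1)\log(1/\delta))$ gradient evaluations suffice. For every atomic set, the factor $d$ is optimal among deterministic guarantees that are uniform in the smoothness constant. Only evaluations of the loss are counted.

For the nuclear-norm ball of $p\times q$ matrices and a region that excludes the origin, $d=r(p+q-r)-1$. Here $r$ is the largest multiplicity of the top singular value in the region. In the setting of the negative result of [6], screening therefore does reduce the effective size, from $pq$ to about $r(p+q)$.

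## 2 Related work

Safe screening is due to El Ghaoui et al. [5], and the gap-based rule is developed by Ndiaye et al. [15]. The time needed to identify an active set is studied in [16]. Rules for the nuclear norm and for general atoms appear in [6, 22, 24]. All of these discard atoms or subspaces. Combined with the center-of-gravity method [17], they give a complexity proportional to the dimension of the span of what survives. For the gap-based rule and the nuclear norm, that dimension is $pq$. We know of no better general bound that is free of condition numbers.

More is known for special atomic sets. Garber [7] shows that projections onto the nuclear-norm ball have low rank near a solution. Ding et al. [4] compress a semidefinite program to an approximate eigenspace, with a square-root error, under uniqueness and strict complementarity. Wang and Kılınç-Karzan [23] obtain an exact reduction under strict complementarity when a block of the solution is known. Conditional-gradient methods have dimension-free linear rates under growth or nondegeneracy conditions [3, 8, 9]. Those methods need much weaker access to $\mathcal A$ than ours, but their rates depend on conditioning.

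The closest geometric ideas are partial smoothness [12] and the $\mathcal U$-Lagrangian [11]. At a nondegenerate point of a partly smooth regularizer, the codimension in Definition 2 is the dimension of the active manifold, and our reduced problem contains a function of $\mathcal U$-Lagrangian type. Superlinear methods built on this theory, such as [2], assume second-order smoothness, nondegeneracy, and a positive-definite reduced Hessian. We assume none of these, and no active manifold need exist.

Several tools are borrowed. The upper bound in Proposition 3 is the classical rectifiability of the singular sets of a convex function [1]. The passage from inscribed balls to approximating subspaces in Theorem 4(a) is Perel'man's inequality [18]. Treating long and thin directions separately in a centroid method resembles the approach of Lobel et al. [13]. Our hard losses use the resisting oracle of [17] with the local smoothing of [10].

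## 3 Preliminaries

Let $\mathcal A$ be compact with $0\in\operatorname{conv}\mathcal A$. Denote its gauge by $\gamma_{\mathcal A}$ and its support function by $\sigma_{\mathcal A}$. Unmarked vector norms are Euclidean, $\mathbb B(z,\rho)$ is an open ball, and $P_E$ is the orthogonal projector onto a subspace $E$.

Our results hold for any closed proper convex regularizer $g$ whose domain has finite diameter $D$. The conjugate $g^*$ is then finite everywhere. The two main cases are the following.

- *Constrained:* $g$ is the indicator of $\{\gamma_{\mathcal A}\le\tau\}$, and $g^*=\tau\sigma_{\mathcal A}$.
- *Penalized:* $g$ is $\lambda\gamma_{\mathcal A}$ plus that indicator, where $\tau$ is any bound on the gauge of a solution. Then $g^*=\tau\max\{\sigma_{\mathcal A}-\lambda,0\}$.

▶ **Definition 1** (Faces and candidates). Let $e_z(x)=g(x)+g^*(z)-\langle z,x\rangle\ge0$. The $\Delta$-face exposed by $z$, and the candidate set of a region $\Omega\subseteq\mathbb R^n$, are
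$$\mathcal F(z,\Delta)=\{x\mid e_z(x)\le\Delta\},\qquad \mathcal X(\Omega)=\bigcup_{z\in\Omega}\mathcal F(z,0).$$

Each $\Delta$-face is compact and convex, and $\mathcal F(z,0)=\partial g^*(z)\neq\emptyset$. In the constrained case, $\mathcal F(z,\Delta)$ is the $\Delta$-exposed face of $\tau\operatorname{conv}\mathcal A$ in the sense of [6].

▶ **Definition 2** (Screening dimension). The flat directions at $z$ form the set
$$V(z)=\{v\mid g^*(z+tv)+g^*(z-tv)=2g^*(z)\text{ for some }t>0\}.$$
The screening dimension of a nonempty open set $\Omega$ is $d(\Omega)=\max_{z\in\Omega}\operatorname{codim}V(z)$.

For any $x\in\partial g^*(z)$, the subgradient inequality shows that
$$v\in V(z)\iff z\pm tv\in\partial g(x)\ \text{ for some }t>0.\tag{1}$$
Since $\partial g(x)$ is convex, $V(z)$ is a linear subspace. The screening dimension of the penalized regularizer exceeds that of the constrained one by at most 1, because a flat direction of $\sigma_{\mathcal A}$ with zero slope is flat for both.

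▶ **Proposition 3** (Dimension of the candidate set). *For every nonempty open $\Omega$, the Hausdorff dimension of $\mathcal X(\Omega)$ equals $d(\Omega)$.*

| Atoms | Quantity maximized over $z\in\Omega$ | $d(\Omega)$ |
|---|---|---|
| signed unit vectors | number $s$ of entries of largest magnitude | $s-1$ |
| unit rank-one $p\times q$ matrices | multiplicity $r$ of the top singular value | $r(p+q-r)-1$ |
| Lipschitz image of a compact set in $\mathbb R^\ell$ | number $s$ of exposed atoms | at most $s(\ell+1)-1$ |

**Table 1** Screening dimensions for the constrained regularizer when $0\notin\Omega$; see Appendix F.

## 4 Problem setting

We consider the problem
$$\underset{x}{\text{minimize}}\quad F(x):=\varphi(x)+g(x),\tag{P}$$
where $\varphi$ is convex and has a $\Lambda$-Lipschitz gradient on $\mathbb R^n$. The formulations (P$_1$) and (P$_2$) of [6] have $\varphi(x)=f(b-Mx)$ with $f$ convex and $L$-smooth, so that $\Lambda=L\|M\|^2$. We do not treat their residual-constrained formulation (P$_3$).

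A *certificate* is a triple $(x,z,\Delta)$ with $\Delta>0$ and
$$F(x)+\varphi^*(-z)+g^*(z)\le\Delta .$$
Its *radius* is $\epsilon=\sqrt{2\Lambda\Delta}$. Weak duality gives $F(x)-\min F\le\Delta$. A feasible primal-dual pair $(x,y)$ of [6] with gap at most $\Delta$ gives the certificate $(x,M^*y,\Delta)$.

The left side of the inequality above equals $e_z(x)+\psi_z(x)$, where
$$\psi_z(x)=\varphi(x)+\varphi^*(-z)+\langle z,x\rangle .$$
The function $\psi_z$ is nonnegative and $\Lambda$-smooth, so
$$\|\nabla\psi_z(x)\|^2\le2\Lambda\psi_z(x).\tag{2}$$
Every solution $x^*$ satisfies $e_z(x^*)+\psi_z(x^*)\le\Delta$. With $z^*=-\nabla\varphi(x^*)$, we obtain the standard safety statements
$$x^*\in\mathcal F(z,\Delta),\qquad x^*\in\mathcal F(z^*,0),\qquad\|z^*-z\|\le\epsilon .\tag{3}$$

Conversely, any $x'\in\mathcal F(z',0)$ solves (P) for $\varphi=\frac12\|\cdot-x'-z'\|^2$, with dual solution $z'$. Thus $\mathcal X(\Omega)$ consists exactly of the points that can be solutions when all we know is that $z^*\in\Omega$.

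## 5 The size of the screened problem

### 5.1 Flatness of approximate faces

The candidate set may be curved or irregular, and an approximate face is usually full dimensional. The first theorem shows that the integer $d$ nevertheless controls the shape of approximate faces, with no constant that depends on $n$ or on curvature.

**Theorem 4** (Flatness threshold). *Suppose that $d(\mathbb B(z,\rho))\le d$, and let $\Delta>0$.*

*a) $\mathcal F(z,\Delta)$ lies within distance $(d+2)\Delta/\rho$ of an affine subspace of dimension at most $d$.*

*b) $\mathcal F(z,\Delta)$ lies within distance $4\sqrt{d+1}\,\Delta/\rho$ of an affine subspace of dimension at most $4d+3$.*

*c) Conversely, let $\Omega$ be open with $d(\Omega)\ge1$. There are $z_1\in\Omega$ and $c>0$ such that, for all small $\Delta$, every affine subspace of dimension less than $d(\Omega)$ is at distance at least $c\sqrt\Delta$ from some point of $\mathcal F(z_1,\Delta)$.*

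By (3), the subspace in part (a) is within $O(\Delta)$ of every solution. The gradient of the loss at a solution is already known up to $O(\sqrt\Delta)$. Freezing the gradient in the directions normal to the subspace should therefore cost only $O(\Delta^{3/2})$. The next subsection makes this precise.

### 5.2 The reduced problem

Let $(x,z,\Delta)$ be a certificate. Let $T$ be an affine subspace, with orthogonal projection $\Pi$, and let $\kappa>0$ satisfy
$$\operatorname{dist}(x',T)\le\kappa\max\{\Delta,e_z(x')\}\qquad\forall x'\in\operatorname{dom}g.\tag{4}$$
Put $\theta=2\kappa\sqrt{\Lambda\Delta}$. A *reduction step* computes
$$\begin{aligned}
x^+&\in\operatorname*{argmin}_{x'}\ \varphi(\Pi x')-\langle z,x'-\Pi x'\rangle+g(x'),\\
z^+&=\theta z-(1-\theta)\nabla\varphi(\Pi x^+),\qquad \Delta^+=8\theta\Delta .
\end{aligned}\tag{5}$$

Minimizing first over each fiber of $\Pi$, which does not involve the loss, turns (5) into a convex problem in $\dim T$ variables. In the constrained case, it is also an atomic-norm problem whose atoms are the images of the original atoms in $\mathbb R^{\dim T+1}$. Each atom keeps its component along $T$ and its inner product with $z$.

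**Theorem 5** (Safe reduction).

*a) If (4) holds and $\theta\le1$, then $(x^+,z^+,\Delta^+)$ is a certificate, and $\|z^+-z\|\le\theta/\kappa$.*

*b) Let $(x_0,z_0,\Delta_0)$ be a certificate of radius $\epsilon$, and let $d=d(\mathbb B(z_0,\rho))$. Suppose that $\epsilon\le\rho/(200(d+2))$. Then the step can be repeated indefinitely with $\kappa=4(d+2)/\rho$ and subspaces of dimension at most $d$, and*
$$F(x_j)-\min F\le\Delta_j\le16^{\,1-(3/2)^j}\Delta_0 .$$

Any solver may be used for the reduced problems, which we assume are solved exactly. If $\varphi(x)=f(b-Mx)$ with $f$ known, a step needs at most $d+1$ products with $M$ and one with $M^*$. Accuracy $\delta$ then costs $O((d+1)\log\log(\Delta_0/\delta))$ products as $\delta\to0$.

Every method that drives the gap to zero eventually meets the hypothesis of part (b). Indeed, the integer $d(\mathbb B(z^*,\rho))$ is constant for small $\rho$, and $z_0\to z^*$ by (3).

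### 5.3 The exact oracle complexity

Now suppose that $g$ is known and that $\varphi$ is available only through evaluations of $(\varphi,\nabla\varphi)$. We count these evaluations and nothing else.

Let $\Omega$ be a bounded open set. An *instance screened to $\Omega$* consists of a constant $\Lambda$, a $\Lambda$-smooth convex loss, and a certificate with $\mathbb B(z,2\epsilon)\subseteq\Omega$. The method is given $\Lambda$ and the certificate. Let $N_\Omega(\delta)$ be the least number of evaluations with which a deterministic method can return a $\delta$-optimal point for every such instance.

**Theorem 6** (Complexity after screening). *There are absolute constants $c,C>0$ such that the following hold for every regularizer $g$.*

*a) Given a certificate $(x_0,z_0,\Delta_0)$ of radius $\epsilon$, a deterministic method finds a certificate with gap $\delta$ using at most*
$$C\,\big(d(\mathbb B(z_0,2\epsilon))+1\big)\log(2+\epsilon D/\delta)$$
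*evaluations.*

*b) For every bounded open $\Omega$ with $d(\Omega)\ge1$,*
$$c\,d(\Omega)\le\liminf_{\delta\to0}\frac{N_\Omega(\delta)}{\log(1/\delta)}\le\limsup_{\delta\to0}\frac{N_\Omega(\delta)}{\log(1/\delta)}\le C\,d(\Omega).$$

If $d(\Omega)=0$, Theorem 4(a) shows that $g^*$ is affine on the doubled safe ball, so the solution is known without any evaluation.

Part (b) holds for each atomic set and each region separately. It says that a screened problem is as hard as a general convex problem in $d(\Omega)$ variables, up to absolute constants. The hard instances have $\Lambda\to\infty$ as $\delta\to0$. Faster rates that depend on conditioning are therefore not excluded.

Part (a) does not follow by counting candidates. On the cube $[-1,1]^n$, the promise that some vertex is optimal leaves a set of dimension zero. Lemma 11 with $J=1$ shows that $n$ evaluations can still be needed. The dual origin of the candidate set, used through Theorem 4, is what removes the dependence on $n$.

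## 6 Screening for the nuclear norm

For the nuclear norm, both $d$ and the subspace $T$ can be read from a truncated SVD. Distances between matrices are measured in the Frobenius norm.

▶ **Corollary 7** (Nuclear-norm ball). *Let $g$ be the indicator of the nuclear-norm ball of radius $\tau$ in $\mathbb R^{p\times q}$. Let $(x_0,z_0,\Delta_0)$ be a certificate of radius $\epsilon$. Denote the singular values of $z_0$ by $\sigma_1\ge\sigma_2\ge\cdots$, and the mean of the first $r$ by $\bar\sigma_r$.*

*a) Suppose that $2\epsilon\le\|z_0\|_F$, and let $r$ be the largest index with $\sum_{i\le r}(\sigma_i-\bar\sigma_r)^2<4\epsilon^2$. Then $d(\mathbb B(z_0,2\epsilon))=r(p+q-r)-1$. Hence $O(r(p+q)\log(2+\epsilon\tau/\delta))$ evaluations give accuracy $\delta$.*

*b) Let $r$ be any index with $\epsilon\le(\sigma_1-\sigma_{r+1})/100$. Apply (5) with $\kappa=2/(\sigma_1-\sigma_{r+1})$ and*
$$T=\{X\mid(I-U_rU_r^T)X(I-V_rV_r^T)=0\},$$
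*where $U_r$ and $V_r$ hold the top $r$ singular vectors of the current dual vector. Then each step produces a certificate, and $\Delta_j\le16^{\,1-(3/2)^j}\Delta_0$.*

The truncation in [6, Proposition 10] keeps the $r^2$ coordinates $U_r^TXV_r$. Part (b) uses the same singular vectors but also keeps the two off-diagonal blocks. This takes the dimension past the threshold of Theorem 4, and the error becomes linear in the gap.

The screening dimension can improve on deleting atoms for polyhedral sets as well.

▶ **Example 8** (One-norm ball). Let $n\ge16$ and $0<\epsilon<1$. Let $z$ have nine entries equal to $1$ and all others equal to $1-\epsilon$. Each positive unit vector is exposed by a point within $\epsilon\sqrt{9/10}$ of $z$. No test based only on the safe ball can therefore delete any of these $n$ atoms.

On the other hand, the squared distance from $z$ to the vectors with at least $s\ge9$ entries of largest magnitude is $9\epsilon^2(s-9)/s$. This is below $4\epsilon^2$ exactly when $s\le16$. Hence $d(\mathbb B(z,2\epsilon))=15$ for every $n$. ◀

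## 7 Conclusion

A safe region reduces the size of a smooth problem over any compact atomic set, whether or not it allows an atom to be deleted. The reduced size is the dimension of the union of the exposed faces. The same integer is the threshold for approximating near-optimal faces with linear error, the number of variables in our reduced problems, and the coefficient of $\log(1/\delta)$ in the oracle complexity.

Our bounds count access to the loss. For general atoms, the subspaces and centroids used in the proofs may be expensive to compute, and we do not claim a polynomial running time. It remains open whether Theorem 6(a) can be achieved in polynomial time with a linear-optimization oracle for $\mathcal A$. It is also open whether the double logarithm in Theorem 5 is necessary.

## References

1. G. Alberti, L. Ambrosio, and P. Cannarsa. On the singularities of convex functions. *Manuscripta Math.*, 76:421–435, 1992.
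2. G. Bareilles, F. Iutzeler, and J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. *Math. Program.*, 200:37–70, 2023.
3. K. Bredies, M. Carioni, S. Fanzon, and D. Walter. Asymptotic linear convergence of fully-corrective generalized conditional gradient methods. arXiv:2110.06756.
4. L. Ding, A. Yurtsever, V. Cevher, J. A. Tropp, and M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. arXiv:1902.03373.
5. L. El Ghaoui, V. Viallon, and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 8(4):667–698, 2012.
6. Z. Fan, H. Fang, and M. P. Friedlander. Safe-screening rules for atomic-norm regularization. Manuscript; see also arXiv:2107.11373.
7. D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644.
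8. D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558.
9. D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
10. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31:1–14, 2015.
11. C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Trans. Amer. Math. Soc.*, 352:711–729, 2000.
12. A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM J. Optim.*, 13:702–725, 2002.
13. I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *Oper. Res.*, 66:1346–1361, 2018.
14. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 30:307–358, 2007.
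15. E. Ndiaye, O. Fercoq, A. Gramfort, and J. Salmon. Gap safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.*, 18(128):1–33, 2017.
16. E. Ndiaye, O. Fercoq, and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709.
17. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
18. G. Ya. Perel'man. $k$-radii of a convex body. *Siberian Math. J.*, 28:665–666, 1987.
19. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
20. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis.* Springer, 1998.
21. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633, 1967.
22. Y. Sun and F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718.
23. A. L. Wang and F. Kılınç-Karzan. Accelerated first-order methods for a class of semidefinite programs. arXiv:2206.00224.
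24. Q. Zhou and Q. Zhao. Safe subspace screening for nuclear norm regularized least squares problems. In *Proceedings of ICML*, pages 1103–1112, 2015.

# Appendix

## A Proof of Proposition 3

The following lemma is the source of all our lower bounds.

▶ **Lemma 9.** *Let $\Omega$ be open with $d=d(\Omega)\ge1$. There are $z_1\in\Omega$, $x_1\in\mathcal F(z_1,0)$, a $d$-dimensional subspace $E$, and $C_1>0$ with the following property. For every sufficiently small $w\in E$, some $x\in\mathcal X(\Omega)$ satisfies*
$$P_E(x-x_1)=w\qquad\text{and}\qquad e_{z_1}(x)\le C_1\|w\|^2 .$$

**Proof.** Choose $z_0\in\Omega$ with $\operatorname{codim}V(z_0)=d$. Let $E=V(z_0)^\perp$, and define $h(v)=g^*(z_0+v)$ on $E$. No nonzero direction of $E$ is flat at $z_0$, so $(0,h(0))$ is an extreme point of $\operatorname{epi}h$.

By Straszewicz's theorem [19, Theorem 18.6], an extreme point of a closed convex set is a limit of exposed points. Since $h$ is finite, the exposing hyperplanes are not vertical. Hence there are $v_0,w_0\in E$ such that $z_0+v_0\in\Omega$ and $v_0$ is the unique minimizer of $h-\langle w_0,\cdot\rangle$.

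Thus $\partial h^*(w_0)=\{v_0\}$. By [19, Theorem 23.4 and Corollary 24.5.1], $w_0$ has an open neighborhood $W\subseteq E$ on which $h^*$ is finite and $z_0+\partial h^*(w)\subseteq\Omega$.

For $w\in W$, choose $v\in\partial h^*(w)$. Then $w\in\partial h(v)=P_E\,\partial g^*(z_0+v)$. So some $x_w\in\mathcal F(z_0+v,0)\subseteq\mathcal X(\Omega)$ has $P_Ex_w=w$, and
$$g(x_w)-\langle z_0,x_w\rangle=\langle v,w\rangle-h(v)=h^*(w).$$

By Alexandrov's theorem [20, Theorem 13.51], $h^*$ has a second-order expansion at some $w_1\in W$. Put $v_1=\nabla h^*(w_1)$, $z_1=z_0+v_1$, and $x_1=x_{w_1}$. For $w$ near $w_1$,
$$e_{z_1}(x_w)=h^*(w)-h^*(w_1)-\langle v_1,w-w_1\rangle\le C_1\|w-w_1\|^2. \qquad ◀$$

**Proof of Proposition 3.** Let $d=d(\Omega)$. If $d\ge1$, Lemma 9 shows that a $d$-dimensional projection of $\mathcal X(\Omega)$ has nonempty interior. So the Hausdorff dimension is at least $d$.

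For the reverse inequality, let $x\in\mathcal X(\Omega)$. By (1), the convex set $x+\partial g(x)=\operatorname{prox}_g^{-1}(x)$ has dimension at least $n-d$. Its projection onto some $n-d$ coordinates therefore has nonempty interior. Hence it meets one of the countably many $d$-dimensional affine subspaces obtained by fixing $n-d$ coordinates at rational values. Since $\operatorname{prox}_g$ is nonexpansive, $\mathcal X(\Omega)$ is covered by countably many Lipschitz images of $\mathbb R^d$. ◀

## B Proof of Theorem 4

▶ **Lemma 10.** *Suppose that $d(\mathbb B(z,\rho))\le d$ and $\dim E=d+1$. Then $P_E\mathcal F(z,\Delta)$ contains no ball of $E$ with radius greater than $\Delta/\rho$.*

**Proof.** Suppose that it contains a ball with center $w$ and radius $R>\Delta/\rho$. For $x\in\mathcal F(z,\Delta)$ and $v\in E$,
$$g^*(z+v)\ge\langle z+v,x\rangle-g(x)\ge g^*(z)-\Delta+\langle v,x\rangle .$$
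Maximizing over $x$ gives
$$h(v):=g^*(z+v)-g^*(z)-\langle w,v\rangle\ge R\|v\|-\Delta .$$
Since $h(0)=0$, the minimizers of $h$ on $E$ form a nonempty compact convex set, on which $\|v\|\le\Delta/R<\rho$. Let $v_0$ be an extreme point of that set.

If $v\in E\cap V(z+v_0)$, then $h(v_0+tv)+h(v_0-tv)=2h(v_0)$ for some $t>0$. Both points $v_0\pm tv$ are then minimizers, which forces $v=0$. Thus $\operatorname{codim}V(z+v_0)\ge d+1$, a contradiction. ◀

**Proof of Theorem 4.** Write $K=\mathcal F(z,\Delta)$. We use one observation twice. If a $k$-simplex has maximal $k$-volume in $K$, and $h_i$ is its height at vertex $i$, then all of $K$ lies within $h_i$ of the affine hull of the opposite facet.

a) We may assume $\dim K>d$. Take a $(d+1)$-simplex of maximal volume in $K$. Its inradius $R$ satisfies $1/R=\sum_i1/h_i$, and $R\le\Delta/\rho$ by Lemma 10. The sum has $d+2$ terms, so some $h_i$ is at most $(d+2)\Delta/\rho$.

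b) Let $k=4(d+1)$, and assume $\dim K\ge k$. Take a $k$-simplex of maximal volume, with vertices $x_0,\dots,x_k$, and let $h=\min_{i\ge1}h_i$. It suffices to show that $h\le2\sqrt k\,\Delta/\rho$.

Let $A$ send $a\in\mathbb R^k$ to the vector $v\in\operatorname{span}\{x_i-x_0\}$ with $\langle v,x_i-x_0\rangle=a_i$ for all $i$. This map is injective, and its $i$th column has norm $1/h_i$. Hence $\|A\|_F^2\le k/h^2$.

Restrict $A$ to the subspace $\{a\mid a_{2i}=-a_{2i-1}\ \forall i\}$, which has dimension $k/2$. At most $k/4$ singular values of the restriction exceed $2/h$. So this subspace contains a subspace $S$ of dimension $k/4=d+1$ on which $\|Aa\|\le2\|a\|/h$. For $v=Aa$ with $a\in S$,
$$\max_{x\in K}\langle v,x-x_0\rangle\ge\max_ia_i=\|a\|_\infty\ge\frac{\|a\|}{\sqrt k}\ge\frac{h\|v\|}{2\sqrt k}.$$
The projection of $K$ onto $E=AS$ therefore contains a ball of radius $h/(2\sqrt k)$. Lemma 10 gives the required bound.

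c) By Lemma 9, for small $\Delta$ the set $P_E\mathcal F(z_1,\Delta)$ contains a closed ball of $E$ with radius $\sqrt{\Delta/C_1}$. If $\dim T<d(\Omega)$, then $P_ET$ is a proper affine subspace of $E$. Some point of the ball is at least one radius away from it, and $P_E$ does not increase distances. ◀

## C Proof of Theorem 5

**Proof.** a) Write $e=e_z$ and $\psi=\psi_z$. Up to a constant, the objective in (5) is $e(x')+\psi(\Pi x')$. Put $\bar x=\Pi x^+$ and $s=\nabla\psi(\bar x)$, so that $z^+=z-(1-\theta)s$.

By (4), $\|x-\Pi x\|\le\kappa\Delta$. Smoothness and (2) then give
$$e(x^+)+\psi(\bar x)\le e(x)+\psi(\Pi x)\le\Delta\Big(1+\frac{\theta}{\sqrt2}+\frac{\theta^2}{8}\Big)\le2\Delta .\tag{6}$$
It follows that $\|s\|\le2\sqrt{\Lambda\Delta}=\theta/\kappa$ and $\|x^+-\bar x\|\le2\kappa\Delta$. This proves the bound on $\|z^+-z\|$.

We first bound the regularizer's part of the new gap,
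$$e_{z^+}(x^+)=\sup_{x'\in\operatorname{dom}g}\ \big\{e(x^+)-e(x')+(1-\theta)\langle s,x^+-x'\rangle\big\}.$$
Optimality of $x^+$ in (5) gives $e(x^+)-e(x')+\langle s,\Pi x^+-\Pi x'\rangle\le0$. Use this inequality with weight $1-\theta$. The expression in braces is then at most
$$\theta\big(e(x^+)-e(x')\big)+\|s\|\big(\operatorname{dist}(x^+,T)+\operatorname{dist}(x',T)\big).$$
By (4), the second term is at most $2\theta\Delta+\theta(\Delta+e(x'))$. The terms in $e(x')$ cancel, and so
$$e_{z^+}(x^+)\le\theta e(x^+)+3\theta\Delta .\tag{7}$$

For the loss's part, let
$$Q=\varphi(x^+)-\varphi(\bar x)-\langle\nabla\varphi(\bar x),x^+-\bar x\rangle\le\tfrac{\Lambda}{2}(2\kappa\Delta)^2=\tfrac12\theta^2\Delta .$$
Convexity of $\varphi^*$ gives $\psi_{z^+}(x^+)\le\theta\psi(x^+)+(1-\theta)Q$. Moreover,
$$\psi(x^+)=\psi(\bar x)+\langle s,x^+-\bar x\rangle+Q\le\psi(\bar x)+2\theta\Delta+Q .$$
Therefore
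$$\psi_{z^+}(x^+)\le\theta\psi(\bar x)+\tfrac52\theta^2\Delta .\tag{8}$$
Add (7) and (8), and use (6). The new gap is at most $5\theta\Delta+\frac52\theta^2\Delta\le8\theta\Delta$.

b) We first show that (4) can be met whenever $\|z-z_0\|\le\rho/2$. Apply Theorem 4(a) on $\mathbb B(z,\rho/2)$. It gives an affine subspace $T$, of dimension at most $d$, that is within $\kappa\Delta/2$ of every point of $\mathcal F(z,\Delta)$.

Suppose that $x'\in\operatorname{dom}g$ has $e_z(x')>\Delta$. Take $x_z\in\mathcal F(z,0)$ and $t=\Delta/e_z(x')$. By convexity, $x_t=(1-t)x_z+tx'$ lies in $\mathcal F(z,\Delta)$. Since $x'=(x_t-(1-t)x_z)/t$, we get $\operatorname{dist}(x',T)\le\kappa\Delta/t=\kappa e_z(x')$. This proves (4).

The hypothesis gives $\theta_0=\sqrt2\,\kappa\epsilon\le1/32$. The update (5) gives $8\theta_{j+1}=(8\theta_j)^{3/2}$, so
$$8\theta_j\le4^{-(3/2)^j}\qquad\text{and}\qquad\theta_{j+1}\le\theta_j/2 .$$
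By part (a) and induction,
$$\|z_j-z_0\|\le2\theta_0/\kappa\le1/(16\kappa).\tag{9}$$
This is less than $\rho/2$, so every step is defined. Finally, $\Delta_j=\Delta_0\prod_{i<j}8\theta_i\le16^{\,1-(3/2)^j}\Delta_0$. ◀

## D Proof of Theorem 6(a)

We use two classical inequalities.

- *Grünbaum's inequality* [14]. For a finite measure with a log-concave density, a halfspace whose boundary contains the centroid has at most a fraction $1-1/\mathrm e$ of the mass.
- *Šidák's inequality* [21]. Under a centered Gaussian law, the probability of an intersection of slabs $\{v\mid|\langle\nu_i,v\rangle|\le t_i\}$ is at least the product of their probabilities.

**Proof.** Write $d=d(\mathbb B(z_0,2\epsilon))$ and $k=4(d+1)$. We may assume $D>0$.

*Step 1: the model.* Move the linear term $\langle z_0,\cdot\rangle$ from $g$ to $\varphi$, so that $z_0=0$. The certificate now says that $F(x_0)-\inf\varphi-\min g\le\Delta_0$. Evaluate the loss at $x_0$. After adding known constants to $g$ and $\varphi$, we may assume that
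$$\min g=0,\qquad F(x_0)=\Delta_0,\qquad\varphi\ge0 .$$

After an evaluation at $x\in\operatorname{dom}g$, form the affine function
$$\ell_x=\alpha\big(\varphi(x)+\langle\nabla\varphi(x),\cdot-x\rangle\big),\qquad\alpha=\frac{\Delta_0}{\max\{\Delta_0,\varphi(x)\}}.$$
Then $\ell_x\le\alpha\varphi\le\varphi$ and $\|\nabla\ell_x\|\le\alpha\sqrt{2\Lambda\varphi(x)}\le\epsilon$. Let $\bar F$ be the smallest value of $F$ observed so far. Since $g\ge0$,
$$g(x)+\ell_x(x)\ge\min\{F(x),\Delta_0\}\ge\bar F .\tag{10}$$

Define the model, its gap, and its localization set by
$$G=g+\max_x\ell_x,\qquad\Gamma=\bar F-\min G,\qquad K=\{G\le\bar F\},$$
where the maximum is over the evaluated points. The set $K$ is nonempty, compact, and convex. Neither $K$ nor $\Gamma$ ever increases.

By the minimax theorem, some convex combination $\bar\ell$ of the functions $\ell_x$ has $\min(g+\bar\ell)=\min G$. Let $z=-\nabla\bar\ell$. Then $\|z\|\le\epsilon$ and $e_z=g+\bar\ell-\min G$. Hence
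$$K\subseteq\mathcal F(z,\Gamma)\qquad\text{and}\qquad d(\mathbb B(z,\epsilon))\le d .\tag{11}$$
Since $\bar\ell\le\varphi$, the best point observed and the vector $z$ have duality gap at most $\Gamma$. It therefore suffices to make $\Gamma\le\delta$.

Make the second evaluation at a minimizer of $g$. Then (10) gives $\Gamma\le\epsilon D$.

*Step 2: a stage.* Stage $j=0,1,\dots$ has the parameter $\Delta=2^{-j}\epsilon D$. It starts with $\Gamma\le\Delta$ and continues while $\Gamma>\Delta/2$. Put
$$\beta=\frac{\Delta}{20\epsilon},\qquad R=40\sqrt k\,\beta,\qquad K^-=\{G\le\bar F-\Delta/4\}.$$
The set $K^-$ only shrinks during the stage.

Let $K_0$ be the localization set at the start of the stage. By (11) and Theorem 4(b), $K_0$ is within $R$ of an affine subspace $T$ with $\dim T\le k$. Let $\Pi$ be the projection onto $T$, and let $Y$ be the set of points of $T$ within $R$ of $\Pi K_0$. Let $\mu_0$ be the finite measure with the log-concave density
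$$\mathbf 1_Y(\Pi x)\exp\big(-\operatorname{dist}(x,T)^2/(2\beta^2)\big).$$

At move $i$, let $c_i$ be the centroid of $\mu_{i-1}$, and consider the closed ball of radius $2\beta$ about $c_i$. If this ball meets $\operatorname{dom}g$, evaluate the loss at a minimizer of $g$ over the ball. By (10), the updated model satisfies
$$G\ge\bar F-4\epsilon\beta=\bar F-\Delta/5$$
on the ball. In either case, the ball is now disjoint from $K^-$.

If the stage continues, then $K^-$ is nonempty, and there is a unit vector $\nu_i$ with
$$\langle\nu_i,x-c_i\rangle\le-2\beta\qquad\forall x\in K^- .\tag{12}$$
Let $\mu_i$ be the restriction of $\mu_{i-1}$ to the halfspace $\{x\mid\langle\nu_i,x-c_i\rangle\le0\}$.

*Step 3: progress within a stage.* Let $\operatorname{pk}(K,R)$ be the largest number of points of $K$ at mutual distances at least $8R$. Suppose that the stage continues after $t$ moves, and let $K_t$ be the localization set at that time. We bound the mass of $\mu_t$ from both sides.

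The set $K_0$ is covered by $\operatorname{pk}(K_0,R)$ balls of radius $8R$. Hence $Y$ is covered by the same number of balls of radius $9R$ in $T$. Comparison with a Gaussian density shows that each has volume at most $(2\pi\beta^2)^{\dim T/2}\exp(81R^2/(2\beta^2))$. By Grünbaum's inequality,
$$\mu_t(\mathbb R^n)\le(1-1/\mathrm e)^t\operatorname{pk}(K_0,R)\,(2\pi\beta^2)^{n/2}\exp\Big(\frac{81R^2}{2\beta^2}\Big).\tag{13}$$

For the lower bound, let $x_G$ minimize $G$. Since $\Gamma>\Delta/2$, convexity gives $\frac12(K_t+x_G)\subseteq K^-$. Thus $K^-$ contains $\operatorname{pk}(K_t,R)$ points at mutual distances at least $4R$. Their projections onto $T$ are at mutual distances at least $2R$.

Let $Z$ be the intersection of the slabs $|\langle\nu,v\rangle|\le2\beta$, where $\nu$ runs over $\nu_1,\dots,\nu_t$ and an orthonormal basis of the directions of $T$. The component along $T$ of any $v\in Z$ has norm at most $2\beta\sqrt k<R$. The translates $x+Z$ by the chosen points are therefore disjoint and project into $Y$. By (12), they lie in all $t$ halfspaces.

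Fix a chosen point $x$, and write $\omega=x-\Pi x$. Then
$$\operatorname{dist}(x+v,T)^2\le R^2+2\langle\omega,v\rangle+\|v\|^2 .$$
The set $Z$ is symmetric, so averaging over $\pm v$ replaces the linear term by a factor $\cosh(\langle\omega,v\rangle/\beta^2)\ge1$. A standard normal variable lies in $[-2,2]$ with probability greater than $0.95$. Šidák's inequality now gives
$$\mu_t(x+Z)\ge\exp\Big(-\frac{R^2}{2\beta^2}\Big)(2\pi\beta^2)^{n/2}\,0.95^{\,t+k}.\tag{14}$$

Sum (14) over the chosen points and compare with (13). Since $R^2/\beta^2=1600k$ and $(1-1/\mathrm e)/0.95<2/3$, there is an absolute constant $C_2$ such that
$$\operatorname{pk}(K_t,R)\le\exp(C_2k)\,(2/3)^t\operatorname{pk}(K_0,R).\tag{15}$$

*Step 4: summing over stages.* Consider points of $K_t$ that lie in one ball of radius $8R$ and are $4R$ apart. Their projections onto $T$ are $2R$ apart, so a volume comparison in $T$ shows that there are at most $9^k$ of them. Hence
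$$\operatorname{pk}(K_t,R/2)\le9^k\operatorname{pk}(K_t,R).\tag{16}$$

Let $\Phi_j=\log\operatorname{pk}(K_0,R)$, computed for stage $j$, and let $n_j$ be the number of moves in that stage. The next stage uses $R/2$ in place of $R$. Apply (15) and (16) with $t=n_j-1$, or (16) alone if $n_j=0$. This gives
$$\Phi_{j+1}\le\Phi_j+(C_2+\log9)k-(n_j-1)\log(3/2).$$

Every $\Phi_j$ is nonnegative, and $\Phi_0=0$ because $8R>D$ in stage $0$. The first $J$ stages therefore use $O(kJ)$ evaluations in total. They end with $\Gamma\le2^{-J}\epsilon D$, which proves the bound. ◀

## E Proof of Theorem 6(b)

▶ **Lemma 11.** *Let $d,J\ge1$, $N=dJ$, and $\eta=64^{-J}$. For every deterministic first-order method on $\mathbb R^d$, there is a convex function $\chi\ge0$ with a $(4N/\eta)$-Lipschitz gradient such that:*

- *$\chi(0)\le2$;*
- *$\chi(\bar c)=0$ for some $\bar c$ with $\|\bar c\|_\infty\le4/3$, and $\bar c\in\{\pm1\}^d$ if $J=1$;*
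- *$\chi\ge\eta$ at the first $N$ points generated by the method.*

**Proof.** Put $\zeta=\eta/N$. Divide the points $w^1,\dots,w^N$ into rounds $t=0,\dots,J-1$ of $d$ points each. Round $t$ has a center $c^t$, with $c^0=0$.

When $w^j$ is presented in round $t$, choose the coordinate $i_j$ that maximizes $|(w^j-c^t)_i|$ among those not yet used in this round. Let $s_j\in\{\pm1\}$ be the sign of that entry, chosen arbitrarily if the entry is zero. Define
$$\pi_j(w)=16^{-t}\max\big\{s_j(w-c^t)_{i_j},\ \|w-c^t\|_\infty-2\cdot4^{-t}\big\}+\tfrac12\,64^{-t}-j\zeta .$$
At the end of the round, set $c^{t+1}_{i_j}=c^t_{i_j}-4^{-t}s_j$ for each of its $d$ indices $j$. For $t'\ge t$ we then have $\|c^{t'}-c^t\|_\infty\le\frac43\,4^{-t}$.

Let $H_j=\max\{0,\pi_1,\dots,\pi_j\}$. This function is convex and $1$-Lipschitz in the maximum norm, and hence in the Euclidean norm. Answer the $j$th query with the value and gradient of the Moreau envelope of $H_j$ with parameter $\zeta/4$. Let $\chi$ be the corresponding envelope of $H_N$. It is convex, nonnegative, and $(4/\zeta)$-smooth.

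To show that the answers agree with $\chi$, we claim that
$$\pi_{j'}(w^j)\le\pi_j(w^j)-\zeta\qquad\forall j'>j .\tag{17}$$
Within a round, this follows from the choice of $i_j$. Suppose that $j'$ belongs to a later round. Let $\xi\ge0$ be the value of the maximum in $\pi_j(w^j)$, so that $\|w^j-c^t\|_\infty\le\xi+2\cdot4^{-t}$. Then
$$\pi_{j'}(w^j)+j'\zeta\le16^{-t-1}\big(\xi+\tfrac{10}3\,4^{-t}\big)+\tfrac1{128}\,64^{-t}\le16^{-t}\xi+\tfrac12\,64^{-t},$$
which proves (17).

By (17), $H_N=H_j$ within distance $\zeta/2$ of $w^j$. The proximal point of $H_j$ at $w^j$ is within $\zeta/4$ of $w^j$. By convexity, it is also the proximal point of $H_N$. The answers are therefore those of $\chi$.

Let $\bar c=c^J$. At this point both entries of the maximum in $\pi_j$ are at most $-\frac23\,4^{-t}$. Hence $\pi_j(\bar c)<0$ for all $j$, and $\chi(\bar c)=0$. It follows that $\chi(0)\le H_N(0)\le\|\bar c\|_\infty\le4/3$. Finally,
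$$\chi(w^j)\ge\pi_j(w^j)-\zeta/8\ge32\eta-N\zeta-\zeta/8\ge\eta. \qquad ◀$$

**Proof of Theorem 6(b).** The upper bound follows from part (a), because $\epsilon\le\operatorname{diam}\Omega$.

For the lower bound, let $d=d(\Omega)$, take $z_1,x_1,E,C_1$ from Lemma 9, and identify $E$ with $\mathbb R^d$. With $N$ and $\eta$ as in Lemma 11, put $a=4C_1d\eta^3$ and consider
$$\varphi(x)=a\,\chi\big(\eta^{-2}P_E(x-x_1)\big)-\langle z_1,x\rangle .$$
This loss is $\Lambda$-smooth with $\Lambda=4Na\eta^{-5}$, and $\varphi^*(-z_1)=0$. Moreover,
$$F(x)+g^*(z_1)=a\,\chi\big(\eta^{-2}P_E(x-x_1)\big)+e_{z_1}(x).\tag{18}$$

Thus $(x_1,z_1,2a)$ is a certificate. Its squared radius is $256C_1^2d^2N\eta$, which tends to zero as $J\to\infty$. For large $J$, the instance is therefore screened to $\Omega$.

Neither $\Lambda$ nor the certificate depends on $\chi$. A deterministic method for (P) thus induces one for $\chi$, and we choose $\chi$ by Lemma 11. Suppose that the method makes fewer than $N$ evaluations, and regard its output as one more query. The value of (18) at the output is then at least $a\eta$.

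For large $J$, Lemma 9 applies to $w=\eta^2\bar c$. It gives a point at which (18) is at most $2C_1d\eta^4=a\eta/2$. The error of the method is therefore at least $2C_1d\,2^{-24J}$.

Hence $N_\Omega(\delta)\ge dJ$ whenever $J$ is large and $\delta<2C_1d\,2^{-24J}$. It follows that
$$\liminf_{\delta\to0}\frac{N_\Omega(\delta)}{\log_2(1/\delta)}\ge\frac d{24}. \qquad ◀$$

## F Proofs for Table 1 and Corollary 7

**Table 1.** Let $z\ne0$ be a matrix whose top singular value has multiplicity $r$. The point $x=(\tau/r)U_rV_r^T$ lies in $\mathcal F(z,0)$, and
$$\partial g(x)=\{\alpha U_rV_r^T+W\mid U_r^TW=0,\ WV_r=0,\ \|W\|_2\le\alpha\},$$
where $\|W\|_2$ is the spectral norm. This cone has dimension $1+(p-r)(q-r)$ and contains $z$ in its relative interior. By (1), $\operatorname{codim}V(z)=r(p+q-r)-1$.

For signed unit vectors, the corresponding cone has dimension $1+n-s$, which gives codimension $s-1$.

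For the last row, let $\Theta\subseteq\mathbb R^\ell$ be the parameter set. The set $\mathcal X(\Omega)$ lies in a Lipschitz image of the product of $\Theta^s$ with an $(s-1)$-simplex. Proposition 3 gives the bound. ◀

**Proof of Corollary 7.** a) By Mirsky's inequality, the Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values. So a matrix whose top singular value has multiplicity at least $r'$ is at squared distance at least $\sum_{i\le r'}(\sigma_i-\bar\sigma_{r'})^2$ from $z_0$. Replacing the first $r'$ singular values of $z_0$ by their mean attains this bound.

The largest multiplicity in $\mathbb B(z_0,2\epsilon)$ is therefore $r$, and this ball excludes the origin. Now apply Table 1 and Theorem 6(a), with $D=2\tau$. The same argument, applied to absolute entries, gives the distances in Example 8.

b) Let $z$ be the current dual vector, and let $\omega(z)=\sigma_1(z)-\sigma_{r+1}(z)$. For unit vectors $u$ and $v$, put
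$$\alpha=\|U_r^Tu\|\,\|V_r^Tv\|,\qquad\alpha'=\|(I-U_rU_r^T)u\|\,\|(I-V_rV_r^T)v\|=\operatorname{dist}(uv^T,T).$$
The Cauchy–Schwarz inequality gives $\alpha+\alpha'\le1$. Hence
$$u^Tzv\le\sigma_1(z)\alpha+\sigma_{r+1}(z)\alpha'\le\sigma_1(z)-\omega(z)\alpha' .$$
Scale by $\tau$ and take convex combinations. This gives $\omega(z)\operatorname{dist}(X,T)\le e_z(X)$ for every feasible $X$. So (4) holds with $\kappa=2/\omega(z_0)$ as long as $\omega(z)\ge\omega(z_0)/2$.

The hypothesis gives $\theta_0=\sqrt2\,\kappa\epsilon\le1/32$, and we repeat the induction in Appendix C. By (9), $\|z_j-z_0\|_F\le\omega(z_0)/32$. Singular values are $1$-Lipschitz, so $\omega(z_j)\ge\frac{15}{16}\omega(z_0)$ at every step. The induction therefore continues indefinitely and gives the stated rate. ◀
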